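\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}^2}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\slk}{sl}

\title{Converse Control Lyapunov-Barrier Theorems for Driftless Contact Systems in Dimension Three: Universal Tightness Is the Missing Condition for Static Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth control Lyapunov-barrier function exists once a safe stabilizing Lipschitz feedback is known to exist. For nonholonomic systems, the existence of that feedback is the main difficulty, and the conditions of Brockett, Coron and Kvalheim are only necessary. We give a necessary and sufficient condition for smooth driftless systems with three states and two inputs whose input fields and their Lie bracket are independent on the safe set. This class contains the unicycle and Brockett's integrator. A compact set can be safely stabilized on a domain by locally Lipschitz static feedback if and only if the rest of the domain is a collar made of thickened tori, on which the plane field of admissible velocities is universally tight. The same condition characterizes the existence of a smooth control Lyapunov-barrier function. A compact version characterizes reach-avoid-stay controllability under small disturbances, for compact initial and target sets. Tightness is an obstruction that homotopy does not detect. Every smooth embedded closed curve satisfies the known homotopy condition, yet we prove that it is stabilizable if and only if its sideways slip does not change sign. For Brockett's integrator, a unit circle centered at the origin is stabilizable exactly when its tilt is at most $45^\circ$. The general sufficiency proof uses the Giroux--Honda classification of tight contact structures and is not constructive.
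\end{abstract}

\section{Introduction}

Converse Lyapunov theorems guarantee that a search for a Lyapunov function loses nothing: asymptotic stability of a compact set always has a smooth certificate \cite{LSW,TP}. For control-affine systems, Artstein's theorem \cite{Art} relates smooth control Lyapunov functions to regular static feedback.

Safety requirements have led to control barrier functions \cite{Ames} and to combined Lyapunov-barrier functions \cite{RJ}. Meng, Li, Fitzsimmons and Liu \cite{MLFL} proved that one smooth function certifies stability with safety. They also showed that a robust reach-avoid-stay specification amounts to the safe stabilization of \emph{some} compact subset of the target. Their theorem for control systems assumes that a Lipschitz feedback meets the specification. Later converse results start from suitable controllers or from compatibility hypotheses \cite{MC,QFL,ML}. This leaves open which specifications admit such a feedback.

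The question is most pressing for nonholonomic systems. They are controllable and can be stabilized by time-varying feedback \cite{Cor92}, but Brockett \cite{Bro} showed that smooth static feedback cannot stabilize them at a point. His obstruction has been strengthened and extended to submanifolds, compact sets and barrier functions \cite{Cor90,Man,KK,Kva1,Kva2,dSA,JSJ}. All of these results are necessary conditions of a homotopical or homological nature. For the unicycle and Brockett's integrator, they show that a stabilizable closed connected submanifold must be a circle or a torus \cite[Example 1]{Kva2}. They do not say which circles and tori are stabilizable. Kvalheim \cite[Section 5]{Kva1} asks, for general systems, for a necessary and sufficient condition.

In this paper we find such a condition for the class containing these two examples: driftless systems with three states and two inputs, whose input fields and their bracket are independent. The admissible velocities then form a contact structure. The missing condition turns out to be universal tightness, a standard notion of contact topology.

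The main contributions, all for this class, are as follows.
\begin{itemize}
\item We characterize the stability with safety specifications, for an arbitrary compact attractor, that can be met by locally Lipschitz static feedback. They are exactly those with a smooth control Lyapunov-barrier function (Theorem \ref{thm:stab}).
\item We show that a smooth embedded closed curve is stabilizable if and only if one explicit scalar function on it does not change sign (Theorem \ref{thm:curve}). Hence the homotopy condition of \cite{Kva1} is not sufficient, even for Brockett's integrator.
\item We characterize reach-avoid-stay controllability under small disturbances, for compact initial and target sets (Theorem \ref{thm:ras}). We work out the criterion for balls and for nested tubes (Corollaries \ref{cor:ball} and \ref{cor:tube}).
\end{itemize}

The closest earlier work on the geometric side is by Etnyre and Ghrist \cite{EG}. Motivated by nonholonomic dynamics, they studied gradient flows tangent to plane fields on compact three-manifolds, and found restrictions on the manifold and on the link of rest points. Our proofs use Bennequin's theorem \cite{Ben} and the classification of tight thickened tori by Giroux \cite{Gir00} and Honda \cite{Hon}, which Tripp \cite{Tri} extended to toric ends. The proof of the necessity part of Theorem \ref{thm:curve} adapts an idea of Dimitroglou Rizell and Sullivan \cite{DS}, who used Bennequin's inequality to show that Legendrian knots cannot be squeezed onto transverse ones.

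The results have two limitations. They do not cover drift or higher dimensions, and the feedback is explicit only in special cases, such as closed curves.

Section \ref{sec:prel} formulates the problem. Section \ref{sec:stab} treats stability with safety, and Section \ref{sec:ras} treats reach-avoid-stay specifications. Section \ref{sec:con} concludes. The two longer proofs are in the appendices.

Throughout, smooth means $C^\infty$. We write $\B$ for the closed unit ball of $\R^3$, $\intr$ for the interior, $S^1=\R/\Z$, and $\T=S^1\times S^1$. A \emph{compact domain} is a compact three-dimensional submanifold with smooth boundary.

\section{Preliminaries}\label{sec:prel}

Let $U\subseteq\R^3$ be a closed unsafe set and let $M=\R^3\setminus U$. On $M$ we consider
\begin{equation}\label{eq:sys}
\dot x=g_1(x)u_1+g_2(x)u_2+d=g(x)u+d,\qquad u\in\U\subseteq\R^2,
\end{equation}
where $d$ is a measurable signal with values in $\delta\B$. The case $\delta=0$ is the \emph{nominal} system. A \emph{feedback} is a locally Lipschitz map $\kappa:M\to\U$. The following assumption holds throughout.

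\begin{assum}\label{as}
The fields $g_1,g_2$ are smooth on $M$, the vectors $g_1,g_2,[g_1,g_2]$ are linearly independent at every point of $M$, and $0\in\intr\U$.
\end{assum}

Let $\xi=\operatorname{span}\{g_1,g_2\}$, and write $\xi=\ker\alpha$ for a smooth one-form $\alpha$. Vectors in $\xi$ are called \emph{horizontal}. Assumption \ref{as} says that $\alpha\wedge d\alpha\ne0$, that is, $\xi$ is a \emph{contact structure}.

\begin{exmp}\label{ex:systems}
Brockett's integrator is $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1u_2-x_2u_1$, with
\[
\alpha=dx_3-x_1dx_2+x_2dx_1 .
\]
The unicycle is $\dot x_1=u_1\cos\theta$, $\dot x_2=u_1\sin\theta$, $\dot\theta=u_2$, with
\[
\alpha=-\sin\theta\,dx_1+\cos\theta\,dx_2 .
\]
Here $\alpha$ measures the sideways velocity. We identify the state space $\R^2\times S^1$ of the unicycle with the complement of a line in $\R^3$, and include that line in $U$.
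\end{exmp}

\subsection{Stability with safety and reach-avoid-stay specifications}

We use the specifications of \cite{MLFL}. A solution is \emph{safe} if it exists and remains in $M$ for all $t\ge0$.

\begin{defn}[Stability with safety guarantee]
Let $A\subseteq M$ be nonempty and compact, and let $W\subseteq M$. A feedback \emph{meets} the specification $(W,U,A)$ if, for the nominal closed loop, $A$ is asymptotically stable and every solution from $W$ is safe and converges to $A$. The set $A$ is \emph{stabilizable} if some feedback meets $(A,U,A)$.
\end{defn}

\begin{defn}[Reach-avoid-stay controllability]
Let $W,\Omega\subseteq M$ be nonempty and compact. The specification $(W,U,\Omega)$ is \emph{robustly controllable} if there are a feedback, $\delta>0$ and $T\ge0$ with the following property. Every closed-loop solution of \eqref{eq:sys} from $W$ is safe and lies in $\Omega$ for all $t\ge T$.
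\end{defn}

\begin{lem}[{\cite[Theorem 8]{MLFL}}]\label{lem:conv}
If $\kappa$ meets $(W,U,A)$, then there are an open set $D$ with $A\cup W\subseteq D\subseteq M$ and a smooth function $V:D\to[0,\infty)$ such that $V^{-1}(0)=A$, the sublevel sets of $V$ are compact, and $\nabla V\cdot g\kappa\le-V$ on $D$.
\end{lem}

The theorem in \cite{MLFL} concerns vector fields on all of $\R^n$. To apply it, multiply $g\kappa$ by a smooth function $M\to(0,1]$ that equals one near $A$ and makes the extension by zero locally Lipschitz. This does not change the orbits in $M$, and the resulting inequality implies the one stated.

\subsection{Tight contact structures}

We refer to \cite{Gei} for background. A \emph{contactomorphism} is a diffeomorphism that maps one contact structure to another.

\begin{defn}[Tightness]
An \emph{overtwisted disc} is an embedded closed disc whose tangent plane equals $\xi$ at every boundary point. A contact structure is \emph{tight} if it has no overtwisted disc. It is \emph{universally tight} on a set if its lift to the universal cover of each component of that set is tight.
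\end{defn}

By Bennequin's theorem \cite{Ben}, the standard structure $\ker(dZ-P\,d\theta)$ on $\R^3$ is tight. The substitution $Z=y_1\cos\theta+y_2\sin\theta$, $P=-y_1\sin\theta+y_2\cos\theta$ gives
\begin{equation}\label{eq:model}
dZ-P\,d\theta=\cos\theta\,dy_1+\sin\theta\,dy_2 .
\end{equation}
Both systems of Example \ref{ex:systems} are tight: the first is standard, and the second is covered by \eqref{eq:model}. However, an open subset of a tight manifold need not be universally tight, because it has covers of its own.

We also use the following topological fact. An embedded torus in $\T\times\R$ that separates the two ends projects to $\T$ with degree $\pm1$. Its inclusion is therefore an isomorphism on fundamental groups, and the torus is isotopic to $\T\times\{0\}$ \cite{Wal}.

\section{Converse Control Lyapunov-Barrier Function for Stability with Safety Guarantees}\label{sec:stab}

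In the next two definitions, $A$ is nonempty and compact, $D$ is open, and $A\subseteq D\subseteq M$.

\begin{defn}
A \emph{control Lyapunov-barrier function} for $A$ on $D$ is a smooth function $V:D\to[0,\infty)$ with compact sublevel sets, such that $V^{-1}(0)=A$ and
\begin{equation}\label{eq:clbf}
\inf_{u\in\U}\nabla V(x)\cdot g(x)u<0\qquad\text{for all }x\in D\setminus A .
\end{equation}
\end{defn}

Since $0\in\intr\U$, condition \eqref{eq:clbf} is equivalent to $dV|_\xi\neq0$ on $D\setminus A$.

\begin{defn}\label{def:collar}
The set $D\setminus A$ is a \emph{toroidal collar} if it can be identified, by a diffeomorphism, with $\Sigma\times\R$ so that the following hold:
\begin{enumerate}
\item[(i)] $\Sigma$ is a finite disjoint union of two-dimensional tori;
\item[(ii)] $A\cup(\Sigma\times(-\infty,c])$ is a compact neighborhood of $A$ for every $c\in\R$.
\end{enumerate}
\end{defn}

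This definition is purely topological and does not involve the system.

\begin{thm}\label{thm:stab}
Let Assumption \ref{as} hold, let $A\subseteq M$ be nonempty and compact, and let $W\subseteq M$. The following are equivalent.
\begin{enumerate}
\item[(1)] Some locally Lipschitz feedback meets the specification $(W,U,A)$.
\item[(2)] There is a control Lyapunov-barrier function for $A$ on an open set $D$ with $A\cup W\subseteq D\subseteq M$.
\item[(3)] There is an open set $D$ with $A\cup W\subseteq D\subseteq M$ such that $D\setminus A$ is a toroidal collar and $\xi$ is universally tight on $D\setminus A$.
\end{enumerate}
Under (3), the feedback can be chosen smooth, with domain of attraction exactly $D$.
\end{thm}

The proof rests on the following proposition.

\begin{prop}\label{prop:key}
Let $\xi=\ker\alpha$ be a contact structure on $E=\T\times\R$. The following are equivalent.
\begin{enumerate}
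\item[(a)] $\xi$ is universally tight.
\item[(b)] There is a smooth function $\tau:E\to\R$ with $dτ|_\xi\ne0$ everywhere, such that $\tau(y,t)\to\pm\infty$ as $t\to\pm\infty$, uniformly in $y$.
\end{enumerate}
\end{prop}

The implication (a)$\Rightarrow$(b) is proved in Appendix \ref{app:key}. The converse is a standard developing map argument.

\begin{proof}[Proof of (b)$\Rightarrow$(a)]
Choose a smooth horizontal field $X$ with $d\tau(X)=1$. Since $\tau$ is proper, $X$ is complete. Its flow identifies $E$ with $\tau^{-1}(0)\times\R$ so that $X=\partial_\tau$, and $\tau^{-1}(0)$ is a torus.

On the universal cover $\R^2\times\R$, the identity $\alpha(\partial_\tau)=0$ gives
\[
\alpha=\rho\,(\cos\theta\,dy_1+\sin\theta\,dy_2)
\]
for smooth real functions $\rho>0$ and $\theta$ of $(y,\tau)$. The contact condition reads $\partial_\tau\theta\ne0$. Hence $(y,\tau)\mapsto(y,\theta(y,\tau))$ is an injective local diffeomorphism. It embeds the cover in the tight structure \eqref{eq:model}.
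\end{proof}

We also need to turn such a function into a feedback.

\begin{lem}\label{lem:fb}
Let $\tau:D\setminus A\to\R$ be smooth with $d\tau|_\xi\ne0$. Suppose that $K_c=A\cup\{\tau\le c\}$ is a compact neighborhood of $A$ for every $c$. Then there is a smooth, globally Lipschitz map $\kappa:\R^3\to\U$ for which $A$ is asymptotically stable with domain of attraction $D$, and $\nabla\tau\cdot g\kappa<0$ on $D\setminus A$.
\end{lem}

\begin{proof}
Let $(\chi_j)$ be a locally finite smooth partition of unity on $D\setminus A$ with compact supports. Put
\[
\kappa=-\sum_j c_j\chi_j\,g^\top\nabla\tau ,
\]
extended by zero. Choose $c_j>0$ so small that the series converges uniformly on $\R^3$ with all its derivatives and takes values in $\U$. On $D\setminus A$,
\[
\dot\tau=-\Big(\sum_jc_j\chi_j\Big)|g^\top\nabla\tau|^2<0 .
\]
The sets $K_c$ are therefore forward invariant. They form a neighborhood basis of $A$, so $A$ is stable. Each shell $\{c\le\tau\le c'\}$ is compact, so solutions cross it in finite time. Thus all solutions from $D$ converge to $A$. Points outside $D$ are equilibria.
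\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
(1)$\Rightarrow$(2) is Lemma \ref{lem:conv}.

(2)$\Rightarrow$(3). The function $\tau=\log V$ is a proper submersion $D\setminus A\to\R$. Hence $D\setminus A\cong\Sigma\times\R$, where $\Sigma=\tau^{-1}(0)$ is a closed orientable surface and $\tau$ is the second coordinate. Since $d\tau|_\xi\ne0$, the intersection $\xi\cap T\Sigma$ is a line field without singularities. So every component of $\Sigma$ is a torus, and $D\setminus A$ is a toroidal collar. Proposition \ref{prop:key}, applied to each component, gives universal tightness.

(3)$\Rightarrow$(1). Apply Proposition \ref{prop:key} to each component of $D\setminus A$ to obtain $\tau$. Each set $A\cup\{\tau\le c\}$ is closed in $D$ and lies between two of the sets in Definition \ref{def:collar}(ii). It is therefore a compact neighborhood of $A$, and Lemma \ref{lem:fb} applies.
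\end{proof}

\begin{rem}
The appearance of tori in (3) reflects the Euler characteristic obstruction of \cite{KK}. Universal tightness is the new requirement, and the theorem shows that there is no further one.
\end{rem}

\subsection{Closed curves}

For closed curves the criterion can be checked by inspection. The \emph{slip} of a smooth embedded closed curve $\gamma$ in $M$ is the function
\[
a(s)=\alpha(\gamma'(s)).
\]
Whether $a$ changes sign depends neither on the parametrization nor on the choice of $\alpha$.

\begin{thm}\label{thm:curve}
Under Assumption \ref{as}, a smooth embedded closed curve $\gamma\subseteq M$ is stabilizable by locally Lipschitz static feedback if and only if $a\ge0$ everywhere or $a\le0$ everywhere.
\end{thm}

\begin{lem}\label{lem:coord}
A neighborhood of $\gamma$ has coordinates $(s,z,\vartheta)\in S^1\times\R\times(\R/2\pi\Z)$ in which $\alpha$ is a positive multiple of $\sin\vartheta\,ds+\cos\vartheta\,dz$ and $\gamma(s)=(s,0,\vartheta_0(s))$.
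\end{lem}

\begin{proof}
We first choose a horizontal field $Y$ along $\gamma$ that is independent of $\gamma'$. On finitely many closed arcs whose interiors cover the zeros of $a$, project $\gamma'$ to $\xi$ and rotate it by a right angle. If $a\equiv0$, do this on the whole curve. On the remaining arcs $\gamma'$ is not horizontal, so any extension without zeros will do. Extend $Y$ horizontally to a neighborhood of $\gamma$.

Take an annulus through $\gamma$ transverse to $Y$, with coordinates $(s,z)$ such that $\gamma=\{z=0\}$. Extend $s$ and $z$ as first integrals of $Y$. Since $\alpha(Y)=0$, we can write $\alpha=\rho(\sin\vartheta\,ds+\cos\vartheta\,dz)$ with $\rho>0$. The contact condition gives $Y\vartheta\ne0$. So $(s,z,\vartheta)$ is a local diffeomorphism. It is injective on $\gamma$, and hence near $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
Necessity is proved in Appendix \ref{app:curve}. For sufficiency, orient $\gamma$ so that $a\ge0$. In Lemma \ref{lem:coord} we then have $\vartheta_0(s)\in[0,\pi]$. For $0<\eps<\eps_0$, with $\eps_0$ small, consider the tori
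\begin{equation}\label{eq:tori}
\Big(\vartheta-\vartheta_0(s)-\tfrac{\eps}{2}\cos\vartheta_0(s)\Big)^2+z^2=\eps^2 .
\end{equation}
With $\eta=\vartheta-\vartheta_0$ and $b=\frac12\cos\vartheta_0$, they are the level sets of
\[
\eps=\frac{\sqrt{\eta^2+(1-b^2)z^2}-b\eta}{1-b^2}.
\]
Off $\gamma$, this function is smooth and positive. It is homogeneous of degree one in $(\eta,z)$, so it has no critical points there.

Suppose that a torus \eqref{eq:tori} is tangent to $\xi$ at some point. Since $\partial_\vartheta$ is horizontal, the first term of \eqref{eq:tori} vanishes at that point. The tangent plane is then $\ker dz$, which equals $\xi$ only if $\sin\vartheta=0$. But $\vartheta=\vartheta_0+\frac\eps2\cos\vartheta_0$ lies in $[\eps/2,\pi-\eps/2]$, a contradiction. Hence $d\eps|_\xi\neq0$, and Lemma \ref{lem:fb} applies to $\tau=\log\big(\eps/(\eps_0-\eps)\big)$.
\end{proof}

\begin{exmp}
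For Brockett's integrator, consider the unit circle tilted by an angle $\omega\in[0,\pi/2]$,
\[
\gamma(s)=(\cos s,\ \cos\omega\sin s,\ \sin\omega\sin s),\qquad s\in[0,2\pi].
\]
Its slip is $\sin\omega\cos s-\cos\omega$. It is therefore stabilizable if and only if $\omega\le\pi/4$.

For the unicycle, the circle $(\cos s,\sin s,0)$ with fixed heading has slip $\cos s$ and is not stabilizable. The circle $(\cos s,\sin s,s)$ with radial heading has slip $1$. It is stabilizable, although the vehicle cannot drive along it.
\end{exmp}

\begin{rem}\label{rem:homotopy}
The homotopy condition of \cite{Kva1} requires that, on a punctured tube around $\gamma$, some horizontal field be homotopic to the inward radial field through nowhere vanishing fields. Every closed curve satisfies it. Indeed, the radial field is linearly homotopic to a longitudinal field, which extends over the solid tube. That field is homotopic to $g_1$ because $\pi_1(S^2)=0$. Moreover, $\chi(\gamma)=0$, so the tests of \cite{Man,KK} give no information. The obstruction in Theorem \ref{thm:curve} is invisible to all of these conditions.
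\end{rem}

\begin{rem}
Tori behave differently from curves. If $\xi$ is tight, a $C^\infty$-generic embedded torus is convex with essential dividing curves (see Appendix \ref{app:key}). By Giroux's criterion \cite[Section 3]{Hon}, a thin invariant neighborhood of it is tight, and so are all finite covers of that neighborhood. An overtwisted disc in the universal cover would embed in a finite cover. The neighborhood is thus universally tight, and the torus is stabilizable by Theorem \ref{thm:stab}.
\end{rem}

\section{Converse Control Lyapunov-Barrier Function for Reach-Avoid-Stay Specifications}\label{sec:ras}

In a reach-avoid-stay problem the attractor may be chosen freely inside the target. The criterion then involves only two nested compact domains.

\begin{thm}\label{thm:ras}
Let Assumption \ref{as} hold, and let $W,\Omega\subseteq M$ be nonempty and compact. The following are equivalent.
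\begin{enumerate}
\item[(1)] The specification $(W,U,\Omega)$ is robustly controllable.
\item[(2)] There is a control Lyapunov-barrier function for some nonempty compact set $A\subseteq\intr\Omega$ on an open set $D$ with $A\cup W\subseteq D\subseteq M$.
\item[(3)] There are compact domains $N_0\subseteq\intr\Omega$ and $N\subseteq M$ with $N_0\cup W\subseteq\intr N$, such that:
\begin{itemize}
\item each component of $N\setminus\intr N_0$ is diffeomorphic to $\T\times[0,1]$, with one boundary torus in $\partial N_0$ and the other in $\partial N$;
\item $\xi$ is universally tight on $\intr N\setminus N_0$.
\end{itemize}
\end{enumerate}
In this case the feedback can be chosen smooth. If $\U=\R^2$, then $\delta$ can be prescribed arbitrarily.
\end{thm}

\begin{proof}
(1)$\Rightarrow$(2). Let $R$ be the set of points from which all $\delta$-perturbed closed-loop solutions remain in $\Omega$. By \cite[Section 4]{MLFL}, $R$ is nonempty, compact and forward invariant for the perturbed system, and all solutions from $W$ enter it.

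Let $\Phi_t$ be the nominal flow. For $x\in R$ and small $e\in\R^3$, the curve $t\mapsto\Phi_t(x)+te$ on $[0,1]$ is a perturbed solution. Its disturbance has size at most $(1+L)|e|$, where $L$ is a Lipschitz constant of $g\kappa$ near $R$. Hence $\Phi_1(R)\subseteq\intr R$.

Thus $R$ is a trapping region. Its attractor $A=\bigcap_{t\ge0}\Phi_t(R)$ is nonempty, compact and asymptotically stable, attracts $R$, and lies in $\intr\Omega$. So $\kappa$ meets $(W,U,A)$, and Lemma \ref{lem:conv} gives (2).

(2)$\Rightarrow$(3). Take $N_0=\{V\le c\}$ and $N=\{V\le c'\}$ with $c>0$ small and $c'$ large. The required properties were shown in the proof of Theorem \ref{thm:stab}.

(3)$\Rightarrow$(1). The sets $A=N_0$ and $D=\intr N$ satisfy condition (3) of Theorem \ref{thm:stab}. Let $\tau$, $K_c$ and $\kappa$ be as in its proof and in Lemma \ref{lem:fb}. Choose $c<c'$ with $K_{c+1}\subseteq\Omega$ and $W\subseteq K_{c'-1}$.

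On the compact shell $\{c\le\tau\le c'\}$ we have $\nabla\tau\cdot g\kappa\le-2b$ for some $b>0$. If $\delta$ is small, then $\dot\tau\le-b$ on this shell for every disturbance. Solutions from $W$ therefore remain in $K_{c'}$, enter $K_c$ within time $(c'-c)/b$, and stay there. If $\U=\R^2$, multiplying $\kappa$ by a large constant handles any given $\delta$.
\end{proof}

The first consequence is that, for a tight system, the freedom to choose the attractor often circumvents Brockett's obstruction.

\begin{cor}\label{cor:ball}
Let Assumption \ref{as} hold with $M$ connected. Let $W\subseteq M$ be a smoothly embedded closed ball, and let $\Omega\subseteq M$ be compact with nonempty interior.
\begin{enumerate}
\item[(1)] If $\xi$ is tight near $W$, then $(W,U,\Omega)$ is robustly controllable if and only if $\intr\Omega\not\subseteq W$. This applies to the unicycle and to Brockett's integrator.
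\item[(2)] If $W\cap\Omega=\emptyset$, then $(W,U,\Omega)$ is robustly controllable if and only if $\xi$ is tight near $W$.
\end{enumerate}
\end{cor}

\begin{proof}
Suppose that $\xi$ is tight near $W$ and $\intr\Omega\not\subseteq W$. A Darboux chart in $\intr\Omega\setminus W$ contains a circle $\gamma$ with nonvanishing slip. By Theorems \ref{thm:curve} and \ref{thm:stab}, $\gamma$ has a control Lyapunov-barrier function $V_0$ on some open set $D_0$.

Let $B\subseteq M\setminus\gamma$ be a tight open ball containing $W$. By Eliashberg's theorem \cite{Eli}, $B$ is contactomorphic to the standard $\R^3$. There the contact dilations $(\theta,P,Z)\mapsto(e^{-t}\theta,e^{-t}P,e^{-2t}Z)$ shrink $W$ towards a point. Cutting off their contact Hamiltonian makes this motion compactly supported in $B$.

Compactly supported contactomorphisms act transitively on the connected manifold $M\setminus\gamma$. So one of them, $\Theta$, maps $W$ into $D_0$. Then $V_0\circ\Theta$ on $\Theta^{-1}(D_0)$ verifies condition (2) of Theorem \ref{thm:ras}. This proves both sufficiency statements.

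For necessity, let $N_0$ and $N$ be as in Theorem \ref{thm:ras}. If $\intr\Omega\subseteq W$, the sphere $\partial W$ lies in a copy of $\T\times[0,1]$ and separates its two boundary tori. This is impossible, since every sphere there is null-homologous. If $W\cap\Omega=\emptyset$, an open ball containing $W$ lies in $\intr N\setminus N_0$. It lifts to the universal cover and is therefore tight.
\end{proof}

\begin{exmp}
Take $U=\emptyset$, and let $g_1,g_2$ be a global frame of the contact structure $\ker(\cos r\,dz+r\sin r\,d\varphi)$, written in cylindrical coordinates on $\R^3$. This system is controllable, and $\{z=0,\ r\le\pi\}$ is an overtwisted disc. No locally Lipschitz static feedback robustly steers the ball $4\B$ into a compact target disjoint from it, although there are no obstacles.
\end{exmp}

The second consequence is that the slip obstruction persists when only a small neighborhood of the curve has to be reached.

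\begin{cor}\label{cor:tube}
Let Assumption \ref{as} hold. Let $\gamma$ be a smooth embedded closed curve whose slip takes both signs, and let $W=\gamma+r\B\subseteq M$ be a tubular neighborhood. Then $(W,U,\gamma+\eps\B)$ is not robustly controllable for any sufficiently small $\eps>0$.
\end{cor}

\begin{proof}
Suppose that it is robustly controllable for some $\eps<r$, and take $N_0,N$ from Theorem \ref{thm:ras}. The shell $S_\eps=\intr W\setminus(\gamma+\eps\B)$ lies in one component $Q$ of $\intr N\setminus N_0$. A concentric torus in $S_\eps$ separates the ends of $Q$. So $S_\eps\to Q$ is an isomorphism on fundamental groups, and $S_\eps$ is universally tight.

If this holds along a sequence $\eps\to0$, then $\intr W\setminus\gamma$ is universally tight, because overtwisted discs are compact. By Theorem \ref{thm:stab}, $\gamma$ is then stabilizable. This contradicts Theorem \ref{thm:curve}.
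\end{proof}

\section{Conclusions}\label{sec:con}

For driftless contact systems with three states, we replaced the hypothesis that a Lipschitz feedback exists by an equivalent geometric condition. Safe stabilization of a compact set, robust reach-avoid-stay control between compact sets, and the corresponding smooth certificates are all governed by universally tight toroidal collars. For smooth closed curves this reduces to a sign condition on the slip.

The proofs do not extend directly to systems with drift, to points where the first bracket degenerates, or to two-input systems with more states, such as a car with trailers. It would also be useful to turn the construction of Appendix \ref{app:key} into an algorithm.

\appendix

\section{Proof of Proposition \ref{prop:key}, (a)$\Rightarrow$(b)}\label{app:key}

Let $\xi=\ker\alpha$ be universally tight on $E=\T\times\R$. In this appendix, a \emph{torus} is an embedded torus isotopic to $\T\times\{0\}$. It is \emph{noncharacteristic} if it is nowhere tangent to $\xi$. The compact region between two disjoint tori is \emph{swept} if it carries a smooth function $\tau$ with $d\tau|_\xi\ne0$ that equals $0$ on one boundary torus and $1$ on the other. We shall cut $E$ into swept regions.

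\subsection{Results from the classification of tight structures}

A torus $T$ is \emph{convex} if it is transverse to a vector field whose flow preserves $\xi$. The points of $T$ where this field is horizontal form the \emph{dividing set}. Since $\xi$ is tight, this set consists of an even number $\#T\ge2$ of parallel essential curves. Their unoriented homology class is the \emph{slope} of $T$. We call $T$ \emph{minimal} if $\#T=2$.

A \emph{layer} is the region between two disjoint convex tori. It is \emph{nonrotative} if all convex tori in it have the same slope, and \emph{rotative} otherwise. To \emph{adjust} a convex torus is to move it through convex tori inside an arbitrarily thin neighborhood.

A torus is in \emph{invariant form} if it has coordinates $(x,y)\in\T$ in which $\alpha$ restricts to a positive multiple of $h(y)dx+b(y)dy$, where $h$ has at least one zero and all its zeros are simple.

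Finally, consider the form \eqref{eq:model} on $\T\times\R$. Suppose that at a level $\theta=\theta_*$ it is positively proportional to a primitive class $w\in H^1(\T;\Z)$. Choose integral linear coordinates $(x,y)$ with $w=[dy]$. Near this level, the form is a positive multiple of $h\,dx+dy$, where $h=h(\theta)$ is a transverse coordinate. For small $\eps>0$, we call $\{h=\eps\sin2\pi y\}$ a \emph{model torus of class $w$}. It is noncharacteristic and in invariant form.

A \emph{model layer} is the region between disjoint model tori taken at different levels. It has the form $\theta_0(y_1,y_2)\le\theta\le\theta_1(y_1,y_2)$. Since $\partial_\theta$ is horizontal, it is swept by $(\theta-\theta_0)/(\theta_1-\theta_0)$.

We use four known facts. Fact (F1) is Giroux's convex surface theory \cite{Gir91}; see also \cite[Sections 3 and 4]{Hon}. Facts (F2)--(F4) belong to the classification of Giroux \cite{Gir00,Gir01} and Honda \cite[Theorem 2.2 and Section 5]{Hon}. We do not use uniqueness of the factorization in (F3), which is the subject of the erratum to \cite{Hon}.

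\begin{enumerate}
\item[(F1)] Every torus can be $C^\infty$-approximated by convex tori. A torus in invariant form is convex, its dividing curves are parallel to the $x$-circles, and their number equals the number of zeros of $h$. Every convex torus can be adjusted to be noncharacteristic and in invariant form. Adjusting the boundary of a layer does not change the slopes or the numbers $\#T$ of the convex tori that it contains.

\item[(F2)] Let $Q$ be a nonrotative layer whose boundary tori are in invariant form. Then $Q\cong S^1\times P$ for an annulus $P$, with the boundary $x$-circles as fibers, and $\alpha$ is a positive multiple of
\[
h\,dx+\beta ,
\]
where $h$ is a function and $\beta$ is a one-form on $P$. The set $\Gamma=\{h=0\}$ consists of disjoint arcs transverse to $\partial P$. At least two of them join the two boundary circles.

\item[(F3)] Let $Q$ be a rotative layer and let $T$ be one of its boundary tori. Then the interior of $Q$ contains a minimal torus that bounds a nonrotative layer together with $T$.

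\item[(F4)] A universally tight rotative layer with minimal boundary tori is contactomorphic, after its boundary is adjusted, to a model layer. The contactomorphism preserves the sign of $\alpha$.

Layers with minimal boundary have a relative Euler class $e\in H^2(Q,\partial Q)\cong H^1(\T;\Z)$. It is invariant under adjustment, additive under stacking, and zero for nonrotative layers. With a suitable sign convention, a model layer has $e=w_+-w_-$, where $w_+$ and $w_-$ are the classes of its upper and lower boundary.
\end{enumerate}

\subsection{Sweeping the layers}

\begin{lem}\label{lem:nonrot}
Let $Q$ be a nonrotative layer bounded by $T$ and $T'$, where $T$ is noncharacteristic and in invariant form. Suppose that $\#T''\ge\#T$ for every convex torus $T''\subseteq Q$.
\begin{enumerate}
\item[(i)] Keeping $T$ fixed, one can adjust $T'$ so that it is noncharacteristic and in invariant form, and the resulting layer is swept.
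\item[(ii)] If $T$ and $T'$ are model tori of the same class, then $Q$ itself is swept.
\end{enumerate}
\end{lem}

\begin{proof}
Put $T'$ in invariant form if necessary, and apply (F2). The contact condition gives $dh\wedge\beta\ne0$ along $\Gamma$. For a function $\tau$ on $P$,
\[
d\tau\wedge(h\,dx+\beta)=h\,d\tau\wedge dx+d\tau\wedge\beta .
\]
So $d\tau|_\xi\ne0$ everywhere, provided that
\begin{equation}\label{eq:cond}
d\tau\ne0\ \text{ on }P,\qquad d\tau\wedge\beta\ne0\ \text{ along }\Gamma .
\end{equation}

No arc of $\Gamma$ has both ends on the circle under $T$. Otherwise, pushing that circle across an innermost such arc would give an essential circle transverse to $\Gamma$ with two fewer intersections. It would still meet the arcs that cross $P$. By (F1), the torus over it would be convex with fewer dividing curves than $T$.

We can therefore write $P=S^1\times[0,1]$, with coordinates $(y,t)$ and $T=\{t=0\}$, so that each arc of $\Gamma$ is of one of two kinds.
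\begin{itemize}
\item It crosses $P$, and $t$ has no critical point on it. Mark its endpoint on $\{t=0\}$. At that point $dt\wedge\beta\ne0$, because $T$ is noncharacteristic.
\item It has both ends on $\{t=1\}$, and $t$ has exactly one critical point on it. Mark that point. There $dt$ is a nonzero multiple of $dh$, so again $dt\wedge\beta\ne0$.
\end{itemize}

Near each arc choose coordinates $(s,\nu)$ in which the arc is $\{\nu=0\}$. Along the arc, $d\nu\wedge\beta\ne0$. Hence there is a smooth function $\lambda(s)$, vanishing near the marked point, such that $(dt+\lambda\,d\nu)\wedge\beta$ has along the whole arc the sign that it has at the marked point.

Fix a compactly supported smooth function $\rho$ with $\rho(0)=0$ and $\rho'(0)=1$. For small $\sigma>0$, put
\[
\tau=t+\sigma\lambda(s)\rho(\nu/\sigma)
\]
near the arcs, and $\tau=t$ elsewhere. The second condition in \eqref{eq:cond} holds by the choice of $\lambda$. On the support of the added term, $\partial_st$ is bounded away from zero and $\partial_s\tau=\partial_st+O(\sigma)$. So the first condition holds as well.

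For (i), take $\eta>0$ small and then $\sigma$ much smaller than $\eta$. Replace $T'$ by the torus over the circle $\{\tau=1-\eta\}$. This circle is transverse to $\Gamma$, because $\tau=t$ on $\Gamma$. The new torus is thus noncharacteristic and in invariant form, and $\tau/(1-\eta)$ sweeps the new layer. Scaling $\lambda$ to zero and then letting $\eta\to0$ moves this torus back to $T'$ through tori in invariant form. The replacement is therefore an adjustment.

For (ii), $\Gamma$ consists of two crossing arcs. At an endpoint, $dt\wedge\beta=\beta(\partial_y)\,dt\wedge dy$. The sign of $\beta(\partial_y)$ is positive or negative according to whether the class of that boundary torus is $[dy]$ or $-[dy]$. So the signs at the two ends of each arc agree, and we may take $\lambda=0$ near both ends. Then $\tau=t$ near $\partial P$, and $\tau$ sweeps $Q$.
\end{proof}

\begin{lem}\label{lem:sign}
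Suppose that two model layers in $E$ are separated by a nonrotative layer. Then the two model tori that bound this layer have the same class.
\end{lem}

\begin{proof}
The two tori have the same slope, so their classes are $w$ (below) and $\pm w$ (above). Suppose that the upper class is $-w$.

Shorten the two model layers so that their far boundaries are model tori of classes $w'$ (below) and $-w''$ (above). Choose these close to the separating layer. Then $w'$ and $w''$ are primitive vectors that are longer than $w$ and make nonzero angles of less than $\pi/4$ with it.

The union of the three layers has Euler class
\[
(w-w')+0+(-w''+w)=2w-w'-w''.
\]
This union is rotative and universally tight, and its boundary is minimal. By (F4), its Euler class is also one of $\pm w'\pm w''$. Hence $w\in\{0,w',w'',w'+w''\}$. This is impossible, since $w\neq0$ and the other three vectors are longer than $w$.
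\end{proof}

\subsection{Cutting $E$ into layers}

Choose a convex torus $T_0$ that minimizes $\#$ in $E$. For $j\ge1$, choose $c_j\ge j$ with $T_{j-1}\subseteq\T\times(-\infty,c_j)$, and let $T_j$ minimize $\#$ among the convex tori in $\T\times(c_j,\infty)$. Define $T_j$ for $j\le-1$ in the same way towards the other end.

The resulting layers exhaust $E$, and $\#T_j$ does not decrease as one moves away from $T_0$. In each layer, the boundary torus nearer to $T_0$ minimizes $\#$.

If a layer is rotative, it contains a minimal torus by (F3), so its boundary nearer to $T_0$ is minimal. If its other boundary is not minimal, use (F3) to split off a nonrotative layer on that side. After these subdivisions, the minimal tori of our sequence are consecutive, and every layer is of one of two types:
\begin{itemize}
\item both of its boundary tori are minimal; or
\item it is nonrotative, and its boundary nearer to $T_0$ minimizes $\#$ in the layer.
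\end{itemize}

All rotative layers are of the first type. Merge each finite run of nonrotative layers between two rotative ones into the rotative layer below it. The rotative layers now form one consecutive block, which may be empty, finite or infinite.

\emph{The block.} Replace each torus between two rotative layers by two nearby copies under a transverse contact flow. The copies bound a nonrotative layer. By (F4), we can adjust the boundary of each rotative layer to make it a model layer, which is swept. The thin layers in between are swept by Lemmas \ref{lem:sign} and \ref{lem:nonrot}(ii).

\emph{The remaining layers.} These are nonrotative. If the block is nonempty, we start from its extreme tori, on whichever sides it has them. If it is empty, we adjust $T_0$ to be noncharacteristic and in invariant form, and start from $T_0$ in both directions.

In each remaining layer, the boundary torus facing the starting point minimizes $\#$. This is clear when both boundary tori are minimal. Otherwise the layer lies beyond all minimal tori of the sequence, and the boundary in question is the one nearer to $T_0$. We may thus apply Lemma \ref{lem:nonrot}(i) to one layer after another. Each step keeps the previous torus fixed and puts the next one in the form required by the following step.

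We take all adjustments so small that the layers still exhaust $E$. Number the swept layers consecutively, and let the sweeping function of the $j$th layer increase from $j$ to $j+1$. Together these give a continuous, piecewise smooth function with the limits required in (b).

Near each interface, choose a horizontal field $X$ that points upwards across it. Both one-sided derivatives of the function along $X$ are positive there. In flow coordinates for $X$, we can therefore smooth the function near the interface while keeping its derivative along $X$ positive. The result is the function $\tau$ in (b). \qed

\section{Proof of necessity in Theorem \ref{thm:curve}}\label{app:curve}

We use Bennequin's inequalities \cite{Ben} for the standard structure $\ker\alpha_0$ on $\R^3$, where $\alpha_0=dz+r^2d\varphi$. Space is oriented by $\alpha_0\wedge d\alpha_0$, and the contact planes by $d\alpha_0$. Fix a horizontal field $Y_0$ on $\R^3$ without zeros.

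A knot $K$ is \emph{positively transverse} if $\alpha_0(K')>0$. Its self-linking number $\slk(K)$ is its linking number with its push-off along $Y_0$. The inequalities are:
\begin{enumerate}
\item[(B1)] A positively transverse knot $K$ satisfies $\slk(K)\le-\chi(S)$ for every Seifert surface $S$ of $K$.
\item[(B2)] A horizontal unknot has linking number at most $-1$ with its push-off along a horizontal normal field.
\end{enumerate}

Suppose that $\gamma$ is stabilizable and that its slip takes both signs.

\medskip\noindent\textbf{Step 1: Transfer to the standard structure.}
Lemma \ref{lem:coord} embeds a neighborhood of $\gamma$ in the space of cooriented tangent lines of a cylinder. The cylinder is diffeomorphic to a punctured plane. So the neighborhood embeds in $\R^2\times(\R/2\pi\Z)$ with the form \eqref{eq:model}.

Scaling $(Z,P)$ by a small constant moves a compact neighborhood of $\gamma$ arbitrarily close to the horizontal circle $\{Z=P=0\}$. A neighborhood of that circle is contactomorphic to a neighborhood of any horizontal knot in $(\R^3,\ker\alpha_0)$ \cite[Section 2.5]{Gei}. We may therefore assume that $\xi=\ker\alpha_0$ near $\gamma$.

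By Theorem \ref{thm:stab}, $\gamma$ has a control Lyapunov-barrier function $V$. Choose a horizontal field $X$ with $XV>0$ on a punctured tube around $\gamma$. Punctured tubes are connected, so the toroidal collar has one component. Thus, for small $c$, the level $T_c=\{V=c\}$ is a single torus. It separates the ends of any given punctured tube once $c$ is small enough, and is then isotopic there to a concentric torus.

Let $\ell$ and $m$ be the Seifert longitude and the meridian of $\gamma$. A simple closed curve $K\subseteq T_c$ in the nonzero class $p\ell+qm$ is the $(p,q)$-cable of $\gamma$. Since $X$ is transverse to $T_c$, the curve $K$ has linking number $pq$ with its push-off along $X$. If $K$ is positively transverse, it follows that
\begin{equation}\label{eq:sl}
\slk(K)=pq-\operatorname{wind}_K(X,Y_0).
\end{equation}
The last term is the winding number of $X$ relative to $Y_0$ along $K$. It depends only on $(p,q)$.

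\medskip\noindent\textbf{Step 2: Transverse knots of a fixed class.}
We claim that there are $(p,q)$ with $p\ne0$, and a sequence $c\to0$, such that each $T_c$ contains a positively transverse knot $K_c$ in the class $p\ell+qm$.

The line field $\xi\cap TT_c$ defines an oriented foliation of $T_c$ without singularities. Its closed transversals, suitably oriented, are positively transverse knots. By the classical theory of flows on the torus \cite{HH,Sch}, one of the following holds.
\begin{itemize}
\item The foliation is a suspension. Its leaves then have a common asymptotic direction. Every primitive class not proportional to this direction is represented, up to sign, by an embedded closed transversal.
\item The foliation has a Reeb annulus. Its two boundary leaves have opposite primitive classes $\pm v_c$, and it contains an embedded closed transversal parallel to them.
\end{itemize}

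If the first case occurs along a sequence $c\to0$, then for each such $c$ one of the classes $\pm\ell$, $\pm(\ell+m)$ contains a positively transverse knot. A subsequence proves the claim.

Otherwise the second case holds for all small $c$. A closed transversal crosses all leaves in the same direction. Its intersection numbers with $v_c$ and $-v_c$ cannot have opposite signs, so they are zero. Closed transversals persist on nearby levels. Hence $\pm v_c$ is locally constant in $c$, and therefore constant.

This class is not $\pm m$. If it were, a boundary leaf would be a horizontal unknot with linking number zero with its push-off along $X$, contrary to (B2). This proves the claim.

Orient $\gamma$ so that $p>0$. By \eqref{eq:sl}, the number $\slk(K_c)=s_0$ does not depend on $c$.

\medskip\noindent\textbf{Step 3: Twisting along an arc of negative slip.}
Since the slip takes both signs, it is negative on some arc of $\gamma$. Near a shorter arc there are Darboux coordinates $(r,\varphi,z)$ with the following properties: the contact form is a positive multiple of $dz+r^2d\varphi$, and $\gamma$ is the $z$-axis traversed downwards.

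Let $k$ be a positive integer. Let $f(z)$ be a smooth function that increases from $0$ to $2\pi k$ and is constant near the ends of the arc. Define
\[
\Psi_k(r,\varphi,z)=\Big(\frac{r}{\sqrt{1-r^2f'(z)}},\ \varphi+f(z),\ z\Big).
\]
A direct computation gives
\[
\Psi_k^*(dz+r^2d\varphi)=\frac{dz+r^2d\varphi}{1-r^2f'(z)} .
\]
Extended by the identity along the rest of $\gamma$, the map $\Psi_k$ is a contact embedding of a thin tube around $\gamma$. It fixes $\gamma$ and inserts $k$ right-handed twists. The width of the tube depends on $k$, but the tube contains $T_c$ for all small $c$. Then $\Psi_k(K_c)$ is a positively transverse $(p,q+kp)$-cable of $\gamma$.

On the axis, the derivative of $\Psi_k$ rotates the contact plane by the angle $f(z)$. Since $\gamma$ runs downwards, the field $(\Psi_k)_*Y_0$ winds $-k$ times relative to $Y_0$ along $\gamma$. It therefore winds $-kp$ times along the cable. Applying \eqref{eq:sl} to $\Psi_k(T_c)$ and $(\Psi_k)_*X$ gives
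\[
\slk(\Psi_k(K_c))=p(q+kp)-\big(\operatorname{wind}_{K_c}(X,Y_0)-kp\big)=s_0+k(p^2+p).
\]

Let $G$ be the genus of the knot $\gamma$. Its $(p,q')$-cable bounds a surface made of $p$ parallel Seifert surfaces of $\gamma$ and $(p-1)|q'|$ bands. This surface has $-\chi=p(2G-1)+(p-1)|q'|$. So (B1) yields
\[
s_0+k(p^2+p)\le p(2G-1)+(p-1)(|q|+kp),
\]
that is,
\[
2kp\le p(2G-1)+(p-1)|q|-s_0 .
\]
The right-hand side does not depend on $k$, and $p>0$. Taking $k$ large gives a contradiction. \qed

\end{document}
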